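# Near-Optimal Parallel Methods for Convex Multi-Level Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-level composition problems are accessed through a component-wise oracle, which evaluates every level and its Jacobian at points chosen in advance. With $T$ levels, computing one gradient by backpropagation takes $T$ consecutive calls. We determine, up to logarithmic factors, how many consecutive calls are needed to minimize a convex composition of $T$ nonexpansive maps with $L$-Lipschitz Jacobians to accuracy $\epsilon$. The answer is $\min\{T/\epsilon^2,\sqrt{TL/\epsilon}\}$. For $L=1$, this improves on accelerated gradient descent with backpropagation by a factor of $T$, and for $\epsilon\gg 1/T$ it is less than the length of a single forward pass. The upper bound rests on a nested acceleration scheme whose query points are linked by very short moves. The lower bound holds for randomized algorithms that make many calls in parallel. It also shows that backpropagation is optimal when the components have no uniform smoothness. With a noisy oracle, our method keeps its round complexity and uses $\widetilde{\mathcal O}(\mathrm{poly}(T,L)/\epsilon^2)$ samples. No component function is required to be convex or monotone.

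## 1 Introduction

Nested objectives arise in risk-averse optimization, sequential planning and deep learning. Yang, Wang and Fang [22] introduced gradient methods for the *$T$-level composition problem*

$$\min_{x\in\mathcal X}\ F(x)=f^{(1)}\circ f^{(2)}\circ\cdots\circ f^{(T)}(x),\tag{1.1}$$

where $f^{(j)}=\mathbb E[f^{(j)}_{\omega_j}]:\mathbb R^{d_j}\to\mathbb R^{d_{j-1}}$, $d_0=1$, and $\mathcal X$ is a known closed convex set. Their algorithms use a component-wise Sample Oracle ($\mathcal{SO}$):

- A call specifies one point $y^{(j)}\in\mathbb R^{d_j}$ for each level. These points need not be related to one another.
- The $\mathcal{SO}$ returns estimates of all the values $f^{(j)}(y^{(j)})$ and all the Jacobians $Df^{(j)}(y^{(j)})$.

They left open whether their rates can be improved, whether lower bounds exist, and what can be done when the components are not smooth.

Nesting creates two difficulties. The first is statistical: errors at the inner levels bias the gradient. The second persists even when the oracle is exact: the correct query point for level $j$ is the output of level $j+1$, which is unknown when the call is made. We study the second difficulty. A *round* is a batch of calls that are chosen before any of them is answered, and we ask how many rounds are needed to find $x\in\mathcal X$ with $F(x)-F^*\le\epsilon$. This is the part of the cost that more samples and more processors cannot remove.

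Suppose that the components are nonexpansive and have $L$-Lipschitz Jacobians, so that $\nabla F$ is $TL$-Lipschitz. The usual approach computes each gradient in $T$ rounds and passes it to an optimal first-order method. This takes $T\cdot\min\{\epsilon^{-2},\sqrt{TL/\epsilon}\}$ rounds.

A better approach uses the intermediate values at one iterate as a guess for those at the next. As we show in Section 2, a move of length $r$ then costs about $1+\sqrt{TLr}$ rounds. Standard methods are poorly suited to such a concave cost. An accelerated method with $N$ iterations makes moves of length about $1/N$, and so needs about $N+\sqrt{TLN}$ rounds. For $L=1$ and $\epsilon=T^{-1/3}$, the two approaches give $T^{5/3}$ and $T^{5/6}$ rounds. The correct answer is $T^{2/3}$.

Most work since [22] concerns the statistical difficulty. Rates whose exponents do not depend on $T$ were obtained in [3, 14, 15, 20, 23], including $\mathcal O(\epsilon^{-2})$ samples for convex $F$ [14]. The methods of [3, 20] use Jacobians to correct their estimates of the intermediate values, as ours does. Zhang and Lan [24] obtained accelerated rates for convex and monotone components, with iterations that visit the levels in order.

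The closest study of sequential cost is by Colin, Dos Santos and Scaman [9]. In a pipeline model where regularity is imposed on the overall objective, they showed that accelerated gradient descent with backpropagation is optimal for smooth problems. Parallel lower bounds for convex optimization [10, 18] treat the objective as one black box. Parallel Newton methods evaluate a composition at a given input [4, 8, 16], and are known to be fast for contracting systems [12].

In this paper, we show that the round complexity of problem (1.1) with convex $F$ is

$$\widetilde\Theta\Big(\min\Big\{\frac{T}{\epsilon^2},\ \sqrt{\frac{TL}{\epsilon}}\Big\}\Big).$$

The second term is the iteration count of Nesterov's method [19] on $F$. Hence that count is attainable without ever waiting for a forward pass. With an exact oracle, one call per round suffices.

There are two main contributions. The first is a first-order method of near-optimal iteration complexity for which the square roots of the move lengths sum to $\widetilde{\mathcal O}(\epsilon^{-1/2})$, however large the smoothness constant is. The second is a hard instance in which the cost of discovering a descent direction and the cost of passing it through the levels multiply, while $F$ remains exactly convex. To our knowledge, neither bound has appeared in the literature. Table 1 compares them with the standard methods.

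| Method | General $L$ | $L=1$ |
|---|---|---|
| Subgradient method with backpropagation | $\mathcal O(T/\epsilon^2)$ | $\mathcal O(T/\epsilon^2)$ |
| Accelerated method [19] with backpropagation | $\mathcal O(T\sqrt{TL/\epsilon})$ | $\mathcal O(T^{3/2}/\sqrt\epsilon)$ |
| Algorithm 2 [*] | $\widetilde{\mathcal O}(\sqrt{TL/\epsilon})$ | $\widetilde{\mathcal O}(\sqrt{T/\epsilon})$ |
| Any algorithm [*] | $\Omega(\min\{T/\epsilon^2,\sqrt{TL/\epsilon}\})$ | $\Omega(\sqrt{T/\epsilon})$ |

Table 1: Dimension-free round complexity of the convex problem (1.1). Results of this paper are marked [*].

**Paper Organization.** Section 2 gives a basic procedure for tracking the intermediate values. Section 3 develops the accelerated method. Section 4 proves the lower bound, and Section 5 describes two applications. Detailed proofs are in the appendices.

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\Pi_{\mathcal X}$ for the projection on $\mathcal X$. A map is *nonexpansive* if it is 1-Lipschitz, and *$\beta$-smooth* if its Jacobian is $\beta$-Lipschitz. We assume $T\ge2$ and put $\kappa=TL$. The letter $C$ denotes absolute constants that may change from line to line. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(T\kappa/\epsilon)$. The oracle is *$\zeta$-accurate* if every returned value and Jacobian has error at most $\zeta$.

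## 2 A Basic Algorithm For Tracking The Intermediate Values

We work under the following assumption.

**Assumption 2.1.**

(i) Each $f^{(j)}$ is nonexpansive and $L$-smooth on $\mathbb R^{d_j}$, and $\kappa=TL\ge1$.

(ii) $F$ is convex on $\mathbb R^{d_T}$, and (1.1) has an optimal solution $x^*$ with $\|x^*\|\le1$.

(iii) $\|f^{(j)}\circ\cdots\circ f^{(T)}(0)\|\le1$ for $j=2,\dots,T$.

Other Lipschitz constants and radii reduce to these by rescaling the variables, which changes $L$ and $\epsilon$. By the chain rule, $F$ is 1-Lipschitz and $\kappa$-smooth.

### 2.1 An Anchored Newton Method

A *chain* $g_1,\dots,g_n$ is a list of consecutive components, in the order in which they are applied. The *path* of an input $y_0$ is given by $y_t=g_t(y_{t-1})$. An *$r$-guess* is a list $c_1,\dots,c_n$ with $\|c_t-y_t\|\le r$ for all $t$. The path of a decision $x$ refers to the chain $f^{(T)},\dots,f^{(2)}$.

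One oracle call turns a guess $c$ into a new guess $c^+$ through the parallel Newton step [4, 8, 16]

$$c_0^+=c_0=y_0,\qquad c_t^+=g_t(c_{t-1})+Dg_t(c_{t-1})(c^+_{t-1}-c_{t-1}).\tag{2.1}$$

To *solve* a chain means to repeat (2.1) a prescribed number of times. Disjoint chains can be solved with the same calls, and we call such a group of solves a *phase*.

Fast convergence of (2.1) is guaranteed only when $nLr$ is small. Algorithm 1 therefore cuts the chain into segments. It updates their inputs by Halpern's anchored iteration [13], with the weights of Sabach and Shtern [21]. Anchoring makes the inputs change slowly, so that each path is a good guess for the next.

**Algorithm 1** Track

**Input:** a chain of length $n$, an input $y_0$, a guess $c$, and $\mu>0$.

1. If $\mu\le1$, solve the chain from $c$ and return the result.
2. Put $K=\lceil100\sqrt\mu\rceil$. If $n<K$, solve the $n$ maps one at a time and return the result.
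3. Cut the chain into $K$ nonempty segments of length at most $2n/K$. Let $G_i$ be the composition of segment $i$, and let $a_i$ be the entry of $c$ that estimates its input, with $a_1=y_0$.
4. **For** $k=0,\dots,4K$:
   - If $k=0$, put $z_i^0=a_i$. Otherwise put $z_1^k=y_0$ and
   $$z_{i+1}^k=\frac{2a_{i+1}+k\,G_i(z_i^{k-1})}{k+2}.$$
   - In parallel over $i$, run Track on segment $i$ with input $z_i^k$ and parameter $8\mu/(K(k+2))$. The guess is taken from $c$ if $k=0$, and is the path from iteration $k-1$ otherwise.
5. Run Track on the whole chain with parameter $\mu/2$, using the last segment paths as the guess. Return its result.

### 2.2 Oracle Complexity Of Tracking

**Theorem 2.1** (Cost of a move). Let Assumption 2.1(i) hold. Let $0<\delta\le1/(16\kappa)$, and let the oracle be $\delta/(6T^2)$-accurate. Given $x$, $r$ and an $r$-guess of the path of $x$, one can compute a $\delta$-guess of that path, and a vector within $3\kappa\delta$ of $\nabla F(x)$, using

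$$\mathcal O\big((1+\sqrt{\kappa r})\log\log(T/\delta)\big)$$

calls.

*Proof Outline.* We first treat every solve as exact and count the phases.

**Lemma 2.1.** Suppose that every solve returns the exact path. Given an $r$-guess and $\mu\ge8nLr$, Algorithm 1 returns the exact path. It uses one phase if $\mu\le1$, and at most $4000\sqrt\mu$ phases otherwise. Each solve acts either on a single map, or on a chain of some length $n'$ with a $1/(8n'L)$-guess.

We then bound the cost of a phase.

**Lemma 2.2.** Let $0<\eta\le1/(8\kappa)$, and let the oracle be $\eta/(6T)$-accurate. Starting from a $1/(4nL)$-guess, or from any guess if $n=1$, a total of $\lceil\log_2\log_2(T/\eta)\rceil$ steps of (2.1) produce an $\eta$-guess.

Finally, the errors of successive phases accumulate only additively. Appendix A gives the details. □

## 3 Accelerated Multi-Level Algorithm With Short Moves

The path of $x$ is a $\|x-x'\|$-guess of the path of $x'$. By Theorem 2.1, we should therefore look for a first-order method in which the square roots of the move lengths have a small sum.

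### 3.1 A Nested Scheme For Acceleration

Since the cost is concave, one long move is cheaper than many short moves of the same total length. Our method applies its momentum in occasional jumps, on many scales.

It is organized as a tree. Each inner node runs an accelerated method whose steps are carried out by its children, and each child works on a contracted copy of its parent's objective. Such copies appear in the contracting proximal method of Doikov and Nesterov [11]. The idea of confining most of the work to small regions comes from ball acceleration [7]. Here we nest the construction and let the stepsize decrease slightly within each node. That decrease produces negative terms which control the moves on all scales at once.

Fix $\Lambda\ge4$, and put

$$P=\min\{\Lambda^2/4,\sqrt{\kappa\Lambda}\},\qquad P_0=1,\qquad b_l=\min\{\Lambda/\sqrt{P_l},\ P/P_l\},\qquad P_{l+1}=b_lP_l.$$

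Let $D$ be the first index with $P_D=P$. Put $K_l=\lceil2b_l\rceil$ for $l<D$, and $c_l=(1+2^{l-D})/4$ for $l\le D$.

**Algorithm 2** Step$(l,p,s,z,\lambda)$

1. If $l=D$, obtain an estimate $\widehat g$ of $\nabla F(p+sz)$, put
$$x=\big(\Pi_{\mathcal X}\{p+sz-s\lambda\widehat g\}-p\big)/s,$$
and return $(x,\ z-x)$.
2. Put $K=K_l$, $x_0=z$ and $S_0=0$.
3. **For** $i=1,\dots,K$:
$$\begin{aligned}
&\tau_i=(2i-1)/i^2,\qquad \lambda_i=\lambda(2i-1)/K^2,\\
&\gamma_i=c_{l+1}-(c_{l+1}-c_l)(i-1)/K,\qquad z_i=z-\gamma_iS_{i-1},\\
&(v_i,G_i)=\text{Step}\big(l+1,\ p+s(1-\tau_i)x_{i-1},\ s\tau_i,\ z_i,\ \lambda_i\big),\\
&x_i=(1-\tau_i)x_{i-1}+\tau_iv_i,\qquad S_i=S_{i-1}+G_i.
\end{aligned}$$
4. Return $(x_K,S_K)$.

**Output:** the first entry $\widehat x$ of Step$(0,0,1,0,\Lambda)$.

We call $q=p+sz$ the *location* of a node. A first child has the same location as its parent. If $q_{\nu,1},q_{\nu,2},\dots$ are the locations of the children of a node $\nu$, the *movement* of the method is

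$$\mathcal M=\sum_{\nu\text{ inner}}\ \sum_i\|q_{\nu,i+1}-q_{\nu,i}\|^{1/2}.$$

### 3.2 Convergence Rate And Movement

The next result does not use the composition structure.

**Theorem 3.1** (Acceleration with short moves). Let $F$ be 1-Lipschitz and $\kappa$-smooth with $\kappa\ge1$, and let Assumption 2.1(ii) hold. Suppose that at each leaf, conditionally on the past,

$$\|\mathbb E[\widehat g]-\nabla F(q)\|\le\Lambda^{-2},\qquad\mathbb E\|\widehat g-\nabla F(q)\|^2\le P/\Lambda^2.\tag{3.1}$$

Then the tree has at most $4P\log_2\Lambda$ leaves, $\widehat x\in\mathcal X$, and

$$\mathbb E[F(\widehat x)-F^*]\le15/\Lambda,\qquad\mathbb E[\mathcal M]\le C\sqrt\Lambda\,\log^2\Lambda.$$

*Proof Outline.* For $l<D$, let $V_l$ be the sum of $K_l^{-1}\sum_{i=1}^{K_l}\|S_i\|^2$ over the nodes at depth $l$. Let $V_D$ be the sum of $\|z-x\|^2$ over the leaves. Define

$$W=\frac18\sum_{l=0}^D2^{l-D}V_l.$$

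An induction over the tree bounds $W$ together with the optimization error.

**Lemma 3.1.** We have $\widehat x\in\mathcal X$ and $\mathbb E[\Lambda(F(\widehat x)-F^*)+W/2]\le15$.

The inequalities of Hardy and Hölder then bound the movement in terms of $W$.

**Lemma 3.2.** We have $\mathcal M\le C\,4^D\sqrt\Lambda\,W^{1/4}$.

The branching factors shrink by successive square roots, so $2^D<2\log_2\Lambda$. The full proof is in Appendix B. □

### 3.3 Round Complexity Results

For $0<\epsilon\le1/10$, write $\ell=\log^2(1/\epsilon)\cdot\log\log(T\kappa/\epsilon)$.

**Theorem 3.2** (Exact oracle). Let Assumption 2.1 hold. With an exact oracle, a deterministic algorithm finds $\widehat x\in\mathcal X$ with $F(\widehat x)-F^*\le\epsilon$ using

$$\mathcal O\big(\min\{T/\epsilon^2,\ \ell\sqrt{TL/\epsilon}\}\big)$$

calls.

We next allow noise.

**Assumption 3.1.** Calls use independent samples. At every level and every point, the returned value $\widehat f$ and Jacobian $\widehat J$ are unbiased, with $\mathbb E\|\widehat f-\mathbb E\widehat f\|^2\le V$ and $\mathbb E\|\widehat J-\mathbb E\widehat J\|_{\rm F}^2\le V$.

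The levels within one call may be dependent.

**Theorem 3.3** (Noisy oracle). Let Assumptions 2.1 and 3.1 hold. There is an algorithm that finds $\widehat x\in\mathcal X$ with $F(\widehat x)-F^*\le\epsilon$ with probability at least $2/3$. It uses $\mathcal O(\ell\sqrt{TL/\epsilon})$ rounds and

$$\widetilde{\mathcal O}\Big((1+V)\,\kappa^2T^4\big(\epsilon^{-2}+\sqrt{\kappa/\epsilon}\big)\Big)$$

calls in total.

Thus the improvement in rounds is compatible with the usual $\epsilon^{-2}$ sample rate. We have not optimized the power of $T$ in the sample count. Both theorems are proved in Appendix C.

## 4 A Matching Lower Bound

We grant the algorithm a stronger, *local* oracle. For each level, it may return any information determined by the restriction of $f^{(j)}$ to an arbitrarily small neighborhood of the query point.

### 4.1 A Hard Composition

The objective is a smoothed version of Nemirovski's function $\max_i\{\langle u_i,x\rangle-i\gamma\}$ [10, 18]. With a gradient oracle, one learns $u_{i+1}$ a single round after learning $u_i$.

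To slow this down, we split each coordinate $\langle u_i,x\rangle$ into two parts. A small bounded part goes directly to the output. The remainder passes through $m$ *relays*, each of which moves it to a new hidden direction. The two parts add up to the original coordinate, so convexity is preserved. The small part alone, however, is too weak to expose $u_{i+1}$.

All components are built from one map. For $0\le\theta<\theta'\le\pi/2$ and a map $h$, define

$$\Gamma_{\theta,\theta'}[h](p,q)=\Big(\frac{\cos\theta'}{\cos\theta}\,p,\ \ \frac{\sin\theta}{\sin\theta'}\,q+\frac{\sin^2\theta'-\sin^2\theta}{\cos\theta\,\sin\theta'}\,h(p)\Big).$$

Fix integers $N\ge2$, $m\ge0$ and $B\ge1$ with $mB\le T/2$, and a scale $a\in(0,1]$. Put

$$\gamma=N^{-3/2}/10,\qquad w=\gamma/4,\qquad\delta=w/(7(m+1)).$$

Let $u_{i,b}$, for $1\le i\le N$ and $0\le b\le m$, be orthonormal vectors in $\mathbb R^d$. We use three auxiliary functions.

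- The function $\psi:\mathbb R\to\mathbb R$ is odd, with $\psi'(t)=\min\{1,\max\{0,|t|/\delta-1\}\}$. It vanishes on $[-\delta,\delta]$ and satisfies $|\psi(t)-t|\le2\delta$.
- The map $\Theta(p)=\varrho(\|p\|)\,p/\|p\|$ is a soft projection, used as in [6] to handle large queries. Here $\varrho$ is a fixed $C^\infty$ function with $0\le\varrho'\le1$, equal to the identity on $[0,5]$ and constant on $[6,\infty)$. Thus $\Theta$ is nonexpansive and $C$-smooth, and $\|\Theta(p)\|\le\min\{\|p\|,6\}$.
- The smoothed maximum is $\operatorname{smax}(h)=\max_\pi\{\langle\pi,h\rangle-\frac w2\|\pi\|^2\}$, where $\pi$ ranges over probability vectors.

**Input.** Map $x$ to the three registers $(\tilde x,p,q)=(x/\sqrt2,\ x/\sqrt2,\ 0)$.

**Relays.** For $b=1,\dots,m$, put

$$\Psi_b(p)=\sum_{i=1}^N\psi\big(\langle u_{i,b-1},\Theta(p)\rangle\big)\,u_{i,b}.$$

Relay $b$ has $B$ levels. It applies $\Gamma_{\theta_r,\theta_{r+1}}[\Psi_b]$ to $(p,q)$ for $r=0,\dots,B-1$, where $\theta_r=\pi r/(2B)$, and then exchanges $p$ and $q$. It leaves $\tilde x$ unchanged. Its action on a coordinate will be described by

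$$\sigma(t)=\sum_{r=0}^{B-1}(\sin^2\theta_{r+1}-\sin^2\theta_r)\,\frac{\psi(t\cos\theta_r)}{\cos\theta_r}.$$

Let $\sigma^m$ be the $m$-fold composition of $\sigma$, and put $\chi(t)=t-\psi(\sigma^m(t))$.

**Readout.** Define $H(\tilde x,p)=\frac a2\operatorname{smax}(h_0,\dots,h_N)$, where

$$h_0=2\sqrt{1+\|\tilde x\|^2}-4,\qquad h_i=\chi\big(\langle u_{i,0},\Theta(\tilde x)\rangle\big)+\psi\big(\langle u_{i,m},\Theta(p)\rangle\big)-i\gamma.$$

Replace $q$ by the scalar $0$. The remaining $B'=T-mB$ levels apply

$$\Gamma_{\vartheta_r,\vartheta_{r+1}}\big[\cos\vartheta_r\,H(\cdot/\cos\vartheta_r)\big],\qquad\vartheta_r=\pi r/(4B'),\quad r=0,\dots,B'-1,$$

to $((\tilde x,p),q)$. The output is the final scalar $q$.

The linear maps that split, exchange or discard registers have norm at most one. We absorb them into adjacent levels, so there are exactly $T$ levels.

### 4.2 Round Complexity Lower Bound

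**Theorem 4.1** (Lower bound). There are absolute constants $c,\epsilon_0>0$ with the following property. Let $T\ge2$, $L\ge1/T$, $0<\epsilon\le\epsilon_0$ and $Q\ge1$. Then there is a distribution over problems satisfying Assumption 2.1, with $\mathcal X$ the unit ball and with dimensions polynomial in $T$, $1/\epsilon$ and $\log Q$, on which every randomized algorithm using at most

$$c\,\min\{T/\epsilon^2,\ \sqrt{TL/\epsilon}\}$$

rounds of at most $Q$ local oracle calls has $F(\widehat x)-F^*>\epsilon$ with probability at least $9/10$.

*Proof Outline.* The map $\Gamma$ spreads a strongly curved function over many mildly curved levels, without any expansion.

**Lemma 4.1.** If $h$ is nonexpansive and $\beta$-smooth, then $\Gamma_{\theta,\theta'}[h]$ is nonexpansive and $2(\theta'-\theta)\beta$-smooth.

Next, we check that the two parts of each coordinate recombine.

**Lemma 4.2.** With $\tilde x=x/\sqrt2$, the composition equals

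$$F(x)=\frac a{2\sqrt2}\operatorname{smax}\Big(2\sqrt{1+\|\tilde x\|^2}-4,\ \langle u_{1,0},\tilde x\rangle-\gamma,\ \dots,\ \langle u_{N,0},\tilde x\rangle-N\gamma\Big).\tag{4.1}$$

There is an absolute constant $C_1$ such that Assumption 2.1 holds, with $\mathcal X$ the unit ball, whenever

$$BL\ge C_1(m+1)N^{3/2},\qquad TL\ge C_1a(m+1)^2N^{3/2}.\tag{4.2}$$

Finally, each round reveals at most one hidden vector.

**Lemma 4.3.** Let the $n=N(m+1)$ vectors $u_{i,b}$ form a uniformly random orthonormal family, with $d\ge n+72\delta^{-2}\log(60TQn^2)$. For any algorithm with at most $(N-1)(m+1)$ rounds, the output $\widehat x\in\mathcal X$ satisfies $|\langle u_{N,0},\widehat x\rangle|<\delta$ with probability at least $9/10$.

Such an output has error of order at least $a/\sqrt N$. Appendix D proves the lemmas and chooses the parameters. □

For $L\ge T/\epsilon^3$, the bound is $\Omega(T/\epsilon^2)$. Hence, without uniform smoothness of the components, the subgradient method with backpropagation is optimal up to a constant.

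## 5 Examples of Applications

The first example is sample average approximation. If each $f^{(j)}$ is an average over a large data set, one pass over the data answers one exact call. Computing $\nabla F$ directly takes $T$ passes, because each average must be finished before the next can start. For $L=1$, Theorem 3.2 solves the entire problem in $\widetilde{\mathcal O}(\sqrt{T/\epsilon})$ passes.

The second example is minimizing a deep model over its input. In an input convex network [1] with softplus activations and nonnegative weight matrices of norm at most one, $F$ is convex, and the layers are nonexpansive and $1/4$-smooth. With one processor per layer, a call takes the time needed to evaluate one layer and its Jacobian. The update (2.1) is an affine recursion, so a parallel prefix computation performs it in $\mathcal O(\log T)$ stages of matrix products.

## 6 Conclusion

We have determined the round complexity of convex multi-level composition optimization up to logarithmic factors, jointly in the depth, the smoothness and the accuracy. Smooth components allow the sequential forward pass to be avoided. Components without uniform smoothness do not.

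Several questions remain. First, our bounds differ by the factor $\ell$, and we do not know how much of it is necessary. Second, the algorithm uses full Jacobians, as the oracle of [22] provides. It would be useful to know what is possible with Jacobian-vector products alone. Third, it is open whether one method can attain the optimal dependence on $T$ in both rounds and samples.

## A Proof of Theorem 2.1

### A.1 Proof of Lemma 2.1

The case $\mu\le1$ is immediate. For $\mu>1$, every recursive call has parameter at most $\mu/2$, so we use induction on $\lceil\log_2\mu\rceil$. If $n<K$, there are fewer than $101\sqrt\mu$ phases. Assume $n\ge K$.

Let $\xi_i$ be the true input of segment $i$, and put $e_i^k=\|z_i^k-\xi_i\|$. Then $e_1^k=0$ and $e_i^0\le r$. Nonexpansiveness gives

$$(k+2)e_{i+1}^k\le2r+k\,e_i^{k-1}.$$

By induction on $k$,

$$e_i^k\le r,\qquad(k+2)e_i^k\le2(i-1)r.\tag{A.1}$$

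In particular, $\|G_i(z_i^k)-a_{i+1}\|\le2r$.

Put $\Delta_k=\max_i\|z_i^k-z_i^{k-1}\|$. Then $\Delta_1\le2r/3$. For $k\ge2$,

$$z_{i+1}^k-z_{i+1}^{k-1}=\frac k{k+2}\big(G_i(z_i^{k-1})-G_i(z_i^{k-2})\big)+\frac{2\big(G_i(z_i^{k-2})-a_{i+1}\big)}{(k+1)(k+2)}.$$

Hence $(k+1)(k+2)\Delta_k\le k(k+1)\Delta_{k-1}+4r$. It follows that $(k+1)(k+2)\Delta_k\le4rk$, and so $\Delta_k\le4r/(k+2)$.

The guesses in iteration $k\ge1$ therefore have error at most $4r/(k+2)$. The same bound holds for $k=0$, where the error is at most $r+e_i^0\le2r$. Since segments have length at most $2n/K$, the parameters in Step 4 satisfy the hypothesis of the lemma. By (A.1), $e_i^{4K}\le r/2$. The guess in Step 5 thus has error at most $r/2$, and that call satisfies the hypothesis too.

Put $h=8\mu/K$. Iterations with $k+2\ge h$ take one phase each. By the induction hypothesis, the others together take at most

$$4000\sum_{1\le j<h}\sqrt{h/j}\le8000h\le640\sqrt\mu$$

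phases. The total is at most

$$(4K+1)+640\sqrt\mu+4000\sqrt{\mu/2}\le(405+640+2829)\sqrt\mu<4000\sqrt\mu.\qquad\square$$

### A.2 Proof of Lemma 2.2

Put $\zeta=\eta/(6T)$. For $n=1$, every step has error at most $\zeta$. Otherwise, let the current guess have error $e\le1/(4nL)$. Taylor's formula gives

$$\|c_t^+-y_t\|\le(1+\zeta)\|c_{t-1}^+-y_{t-1}\|+\zeta+\zeta e+Le^2/2.$$

Since $(1+\zeta)^T\le2$ and $L\ge1/T$, the new error satisfies

$$e^+\le nLe^2+2n\zeta(1+e)\le nLe^2+3T\zeta\le\max\{2nLe^2,\eta\}.$$

By induction, after $k$ steps we have $nLe\le\max\{2^{-2^k-1},nL\eta\}\le1/4$. The second term in the maximum dominates once $2^{2^k}\ge T/\eta$. □

### A.3 Proof of Theorem 2.1

Run Algorithm 1 with $\mu=8\kappa r$. Its schedule does not depend on the oracle's answers. If the schedule has more than $T$ phases, solve the maps one at a time instead. Either way there are at most $\min\{T,C(1+\sqrt{\kappa r})\}$ phases. Implement each solve by Lemma 2.2 with $\eta=\delta/T$.

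We claim that after $k$ phases, every stored point is within $k\eta$ of its counterpart in the run with exact solves. Convex combinations preserve this property.

Consider a solve in the next phase, on a chain of length $n'>1$. Its input and its guess are each perturbed by at most $k\eta\le\delta$. Relative to the path of the perturbed input, the guess therefore has error at most

$$1/(8n'L)+2\delta\le1/(4n'L).$$

Lemma 2.2 applies, as it also does when $n'=1$. The output is within $\eta$ of the path of the perturbed input, and hence within $(k+1)\eta$ of its counterpart. This proves the claim, and the final output is a $\delta$-guess.

Make one more call at $x$ and this guess, and multiply the returned Jacobians. Each has norm at most $1+\zeta$ and is within $L\delta+\zeta$ of the Jacobian on the true path, where $\zeta=\delta/(6T^2)$. By telescoping, the product is within $2T(L\delta+\zeta)\le3\kappa\delta$ of $DF(x)$. □

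## B Proof of Theorem 3.1

We first record some properties of the tree. For $l<D$ we have $\Lambda^2/P_l=\Lambda^{2^{1-l}}>4$. Taking $l=D-1$ gives

$$2^D<2\log_2\Lambda\le\Lambda.\tag{B.1}$$

Also $b_{D-1}>1$, $b_{D-2}>4$, and $b_{l-1}=b_l^2$ for $1\le l\le D-2$, whenever these indices exist. Hence $K_{D-1}\ge3$, $K_l\ge8$ for $l\le D-2$, and $\prod_{l<D}(1+1/(2b_l))\le\frac32e^{1/6}<2$. It follows that

$$\prod_{j<l}(K_j/2)\le2P_l,\qquad l\le D.\tag{B.2}$$

The weights of the children of a node sum to its weight $\lambda$. They satisfy $\lambda_i\le\lambda/b_l$ and $\tau_i\lambda_i\le\lambda/b_l^2$. So the weights at each depth sum to $\Lambda$, and every leaf has

$$\lambda\le\Lambda/P,\qquad s\lambda\le\Lambda/P^2.\tag{B.3}$$

### B.1 Proof of Lemma 3.1

Associate with each node the convex function

$$\varphi(v)=\begin{cases}F(p+sv)/s&\text{if }p+sv\in\mathcal X,\\+\infty&\text{otherwise.}\end{cases}$$

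The function of child $i$ is $\varphi_i(v)=\varphi((1-\tau_i)x_{i-1}+\tau_iv)/\tau_i$. By induction from the leaves, every returned point $x$ has $\varphi(x)<\infty$. In particular, $\widehat x\in\mathcal X$. By induction from the root and convexity, $\varphi(x^*)<\infty$ at every node.

For a leaf, put $\xi=\nabla F(q)-\widehat g$ and

$$\rho=\lambda\langle\xi,z-x^*\rangle+2\lambda^2\|\xi\|^2+2\lambda^2\iota,$$

where $\iota=1$ if $P<\sqrt{\kappa\Lambda}$ and $\iota=0$ otherwise. Let $R_\nu$ be the sum of $\rho$ over the leaves of the subtree rooted at $\nu$. Let $W_\nu$ be the contribution of that subtree to $W$. We claim that a node $\nu$ at depth $l$, with output $(x,G)$, satisfies

$$\lambda\big(\varphi(x)-\varphi(x^*)\big)\le\langle G,z-x^*\rangle-\frac{c_l}2\|G\|^2+R_\nu-W_\nu.\tag{B.4}$$

*Leaves.* The point $x=z-G$ is the projection of $z-\lambda\widehat g$ on the domain of $\varphi$. Therefore

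$$\lambda\langle\widehat g,x-x^*\rangle\le\langle G,z-x^*\rangle-\|G\|^2.$$

The function $v\mapsto F(p+sv)/s$ is convex, 1-Lipschitz and $\kappa s$-smooth, so

$$\varphi(x)-\varphi(x^*)\le\langle\nabla F(q),x-x^*\rangle+\min\{\kappa s\|G\|^2/2,\ 2\|G\|\}.$$

After multiplication by $\lambda$, the minimum is at most $\|G\|^2/2+2\lambda^2\iota$. This follows from (B.3) if $\iota=0$, and from Young's inequality if $\iota=1$. Moreover,

$$\lambda\langle\xi,x-x^*\rangle\le\lambda\langle\xi,z-x^*\rangle+2\lambda^2\|\xi\|^2+\|G\|^2/8.$$

Combining these bounds gives (B.4), because $c_D=1/2$ and $W_\nu=\|G\|^2/8$.

*Inner nodes.* Put $A_i=\lambda i^2/K^2$, so that $\lambda_i=A_i-A_{i-1}$ and $\tau_i=\lambda_i/A_i$. By convexity,

$$\lambda_i\big(\varphi_i(v_i)-\varphi_i(x^*)\big)\ge A_i\varphi(x_i)-A_{i-1}\varphi(x_{i-1})-\lambda_i\varphi(x^*),$$

where the term with $A_0=0$ is omitted. The right sides sum to $\lambda(\varphi(x_K)-\varphi(x^*))$.

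Define $\gamma_{K+1}=c_l$. Since $\gamma_i\le c_{l+1}$, summation by parts gives

$$\begin{aligned}
\sum_i\Big(\langle G_i,z_i-z\rangle-\frac{c_{l+1}}2\|G_i\|^2\Big)&\le-\sum_i\frac{\gamma_i}2\big(\|S_i\|^2-\|S_{i-1}\|^2\big)\\
&=-\frac{c_l}2\|S_K\|^2-\frac{2^{l-D}}{8K}\sum_i\|S_i\|^2.
\end{aligned}$$

Summing (B.4) over the children now proves it for the parent.

*The root.* Here $z=0$ and $c_0\ge1/4$, so (B.4) yields

$$\Lambda(F(\widehat x)-F^*)+W\le2+\sum_{\text{leaves}}\rho.\tag{B.5}$$

By (B.3), $\sum_{\text{leaves}}\lambda^2\le\Lambda^2/P$. The terms $2\lambda^2\|\xi\|^2$ thus have total expectation at most 2. The terms $2\lambda^2\iota$ sum to at most 8, since $\iota=1$ implies $P=\Lambda^2/4$.

It remains to bound the bias. The point $z$ of a leaf is the sum of the increments $-\gamma_iS_{i-1}$ along its branch. Using $\gamma_i\le1/2$ and $\lambda_i\le2\lambda/K$, and then the Cauchy–Schwarz inequality and (B.1), we get

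$$\sum_{\text{leaves}}\lambda\|z\|\le\Lambda\sum_{l<D}\sqrt{V_l}\le\Lambda\sqrt{16\cdot2^DW}\le4\Lambda\sqrt{\Lambda W}.$$

By (3.1), the expected sum of the terms $\lambda\langle\xi,z-x^*\rangle$ is therefore at most

$$\mathbb E\big[1/\Lambda+4\sqrt{W/\Lambda}\big]\le9/4+\mathbb E[W]/2.$$

All iterates are Lipschitz functions of finitely many square-integrable estimates, so $\mathbb E[W]<\infty$. Taking expectations in (B.5) completes the proof. □

### B.2 Proof of Lemma 3.2

Let $E_l$ be the sum of $\|x-z\|^2$ over the nodes at depth $l$, where $x$ is the returned point. Fix an inner node, and put

$$e_i=\|v_i-z_i\|,\qquad w_i=e_i+\|S_{i-1}\|/2\ \ge\ \|v_i-z\|.$$

Since $x_i=\sum_{j\le i}(2j-1)v_j/i^2$,

$$\|x_i-z\|\le\frac2i\sum_{j\le i}w_j.\tag{B.6}$$

Take $i=K$, square, and sum over the nodes at depth $l$. This gives $E_l\le2V_l+(8/K_l)E_{l+1}$. We also have $E_D=V_D$ and $V_l\le8\cdot2^{D-l}W$. The lower bounds on $K_l$ then imply

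$$V_l+E_l\le C\,2^{D-l}W.\tag{B.7}$$

Child $i$ has location $p+sy_i$, where $y_i=(1-\tau_i)x_{i-1}+\tau_iz_i$. We have

$$y_{i+1}-y_i=\tau_{i+1}(z_{i+1}-x_i)+\tau_i(v_i-z_i).$$

As $\tau_i\le2/i$, it follows that

$$i\,\|y_{i+1}-y_i\|\le\|S_i\|+2\|x_i-z\|+2e_i.$$

Hardy's inequality states that $\sum_i(i^{-1}\sum_{j\le i}w_j)^2\le4\sum_iw_i^2$. Together with (B.6) and (B.7), it gives

$$\sum_{\text{depth }l}\ \sum_{i<K_l}i^2\|y_{i+1}-y_i\|^2\le C(K_lV_l+E_{l+1})\le CK_l2^{D-l}W.\tag{B.8}$$

Next, $\sum_{i\le K}i^{-2/3}\le3K^{1/3}$, and hence $\sum_{i\le K}\tau_i^{2/3}\le6(K/2)^{1/3}$. The scale $s$ of a node is the product of the factors $\tau_i$ along its branch. By (B.2),

$$\sum_{\text{depth }l}\ \sum_{i<K_l}(s/i)^{2/3}\le C\,6^l(P_lK_l)^{1/3}.\tag{B.9}$$

Each term of $\mathcal M$ has the form $(s/i)^{1/2}\,(i^2\|y_{i+1}-y_i\|^2)^{1/4}$. Apply Hölder's inequality with exponents $4/3$ and $4$. By (B.8) and (B.9), depth $l$ contributes at most

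$$C\,6^{3l/4}\,2^{(D-l)/4}\,P_l^{1/4}K_l^{1/2}\,W^{1/4}.$$

Finally, $K_l\le3b_l\le3\Lambda/\sqrt{P_l}$ and $6^{3/4}<4$. Summing over $l<D$ proves the lemma. □

### B.3 Proof of Theorem 3.1

By (B.1) and (B.2), the number of leaves is $\prod_{l<D}K_l\le2^{D+1}P\le4P\log_2\Lambda$. Both terms in Lemma 3.1 are nonnegative. This gives the error bound and $\mathbb E[W]\le30$. The movement bound follows from Lemma 3.2, Jensen's inequality and (B.1). □

## C Proofs of Theorems 3.2 and 3.3

### C.1 Proof of Theorem 3.2

The projected subgradient method with backpropagation gives the bound $\mathcal O(T/\epsilon^2)$.

For the other bound, run Algorithm 2 with $\Lambda=15/\epsilon$, and put $\delta=1/(16\kappa\Lambda^2)$. Each node stores a $\delta$-guess of the path of its location, together with the gradient estimate from Theorem 2.1. These are obtained as follows.

- At the root, the zero list is a 1-guess by Assumption 2.1(iii).
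- A first child inherits the data of its parent.
- Child $i+1$ starts from the guess of child $i$, which has error at most $\|q_{\nu,i+1}-q_{\nu,i}\|+\delta$.

Every gradient error is at most $3\kappa\delta\le\Lambda^{-2}$, so (3.1) holds. Theorem 2.1 is invoked as many times as there are leaves. The number of calls is therefore at most

$$C\big(\sqrt\kappa+P\log\Lambda+\sqrt\kappa\,\mathcal M\big)\log\log(T/\delta).\tag{C.1}$$

By Theorem 3.1, this is $\mathcal O(\ell\sqrt{\kappa/\epsilon})$, and the error is at most $\epsilon$. □

### C.2 Proof of Theorem 3.3

We use the following property of the geometric median of means [17]. If a random vector in a Hilbert space has variance at most $V$, then $C(1+V/\zeta^2)\log(1/\alpha)$ independent samples suffice to estimate its mean within $\zeta$ with probability at least $1-\alpha$, for any $\alpha\le1/2$.

One round can thus simulate one $\zeta$-accurate call, with failure probability at most $2T\alpha$. We first analyze an idealized run in which every failed estimate is replaced by the exact answer.

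Put

$$\Lambda=150/\epsilon,\qquad J=\lceil4\log_2\Lambda\rceil,\qquad\Delta_j^2=\frac{2^{-j}P}{16J\Lambda^2},\qquad\delta_j=\frac{\Delta_j}{3\kappa}.$$

Then $\delta_0\le1/(16\kappa)$ and $\Delta_J\le\Lambda^{-2}$. Track the paths as in Section C.1, with accuracy $\delta_0$. At a leaf, let $g_0$ be the stored gradient estimate. For $j\ge1$, let $g_j$ be an estimate obtained from the stored guess by Theorem 2.1, with accuracy $\delta_j$ and fresh samples. Then $\|g_j-\nabla F(q)\|\le\Delta_j$.

We reduce the bias by randomized telescoping [2, 5]. Draw $j\ge1$ with probability $2^{-j}$. If $j\le J$, compute $g_j$ and $g_{j-1}$ and put

$$\widehat g=g_0+2^j(g_j-g_{j-1}).$$

Otherwise put $\widehat g=g_0$. Conditionally on the past, $\mathbb E[\widehat g]=\mathbb E[g_J]$, and

$$\mathbb E\|\widehat g-\nabla F(q)\|^2\le2\Delta_0^2+2\sum_{j=1}^J2^j(\Delta_j+\Delta_{j-1})^2\le14J\Delta_0^2\le P/\Lambda^2.$$

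So (3.1) holds, and the expected error is at most $\epsilon/10$.

Each leaf adds $\mathcal O(\log\log(T\kappa/\epsilon))$ rounds. By (C.1), the expected number of rounds is at most $\bar K=C\ell\sqrt{\kappa/\epsilon}$. Choose $\alpha=1/(600T\bar K)$.

Accuracy $\delta_j$ requires $\zeta=\Delta_j/(18\kappa T^2)$. A round at this accuracy therefore uses at most $2^jm_0$ calls, where

$$m_0=\widetilde{\mathcal O}\big((1+V)\kappa^2T^4\Lambda^2/P\big).$$

Index $j$ is drawn with probability $2^{-j}$, so the expected number of calls is at most $\bar n=CJ\bar Km_0$. Since $\sqrt{\kappa\Lambda}\,\Lambda^2/P\le\Lambda^2+4\sqrt{\kappa\Lambda}$, this has the claimed order.

Stop the algorithm before it exceeds $10\bar K$ rounds or $10\bar n$ calls. By Markov's inequality, the idealized run finishes within these limits, with error at most $\epsilon$, with probability at least $7/10$. The actual run differs from it with probability at most $20T\bar K\alpha=1/30$. □

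## D Proof of Theorem 4.1

### D.1 Proof of Lemma 4.1

Put $v=\sin^2\theta'-\sin^2\theta$. For two inputs that differ by $(\Delta p,\Delta q)$, write $X=\|\Delta p\|/\cos\theta$. By the Cauchy–Schwarz inequality, the squared distance between the outputs is at most

$$X^2\cos^2\theta'+\frac{(\|\Delta q\|\sin\theta+vX)^2}{\sin^2\theta+v}\le X^2\cos^2\theta'+\|\Delta q\|^2+vX^2=\|\Delta p\|^2+\|\Delta q\|^2.$$

The only nonlinear term is a multiple of $h$. Its coefficient is at most $2(\theta'-\theta)$, because

$$v\le2\sin\theta'\,(\sin\theta'-\sin\theta)\le2(\theta'-\theta)\sin\theta'\cos\theta.\tag{D.1}$$

This proves the smoothness bound. □

### D.2 Proof of Lemma 4.2

Start from $(p,0)$ and apply $\Gamma_{\theta_r,\theta_{r+1}}[h_r]$ for $r=0,\dots,k-1$, along any increasing angles with $\theta_0=0$. By induction, the result is

$$\Big(p\cos\theta_k,\ \ \frac1{\sin\theta_k}\sum_{r<k}(\sin^2\theta_{r+1}-\sin^2\theta_r)\frac{h_r(p\cos\theta_r)}{\cos\theta_r}\Big).\tag{D.2}$$

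Hence the readout returns $H/\sqrt2$. Likewise, when $\|p\|\le5$, relay $b$ sends $(p,0)$ to

$$\Big(\sum_i\sigma(\langle u_{i,b-1},p\rangle)\,u_{i,b},\ 0\Big).$$

The relay maps on $(p,q)$ are nonexpansive and fix the origin. On the true path we therefore always have $\|p\|\le\|\tilde x\|$.

The function $\sigma'$ is a convex combination of the functions $\psi'(t\cos\theta_r)$. So it takes values in $[0,1]$ and is $1/\delta$-Lipschitz. By (D.1), $|\sigma(t)-t|\le2\pi\delta\le7\delta$. Consequently,

$$|\chi|\le w,\qquad0\le\chi'\le1,\qquad\chi\text{ is }(m+1)/\delta\text{-smooth}.$$

We use the following elementary properties of $\operatorname{smax}$. It is convex, nondecreasing and $1/w$-smooth, and its gradient is a probability vector. It lies between $\max_ih_i-w/2$ and $\max_ih_i$. An entry smaller than $\max_ih_i-w$ receives zero weight, since otherwise moving some weight to a largest entry would increase the objective. Such an entry can be deleted without changing the value.

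If $\|\tilde x\|\le5$, put $t_i=\langle u_{i,0},\tilde x\rangle$. On the true path,

$$h_i=\chi(t_i)+\psi(\sigma^m(t_i))-i\gamma=t_i-i\gamma,$$

which gives (4.1). If $\|\tilde x\|>5$, then $h_0>\|\tilde x\|+1$. All other entries, both in $H$ and in (4.1), are at most $\|\tilde x\|$ and can be deleted. So (4.1) holds everywhere, and $F$ is convex.

The map $\Psi_b$ is nonexpansive and $C/\delta$-smooth. Each $h_i$ is 2-Lipschitz and $C(m+1)/\delta$-smooth. By orthonormality, the vector $(h_0,\dots,h_N)$ is $C$-Lipschitz. Hence $H$ is nonexpansive, and its smoothness constant is at most

$$Ca\big(1/w+(m+1)/\delta\big)\le Ca(m+1)^2N^{3/2}.$$

We have $\cos\vartheta_r\ge1/\sqrt2$ and $B'\ge T/2$. Lemma 4.1 and (4.2) now show that all levels are nonexpansive and $L$-smooth.

At $x=0$, every register vanishes except the scalar of the readout. By (D.2), its size is at most $|H(0,0)|\le\gamma+w\le1$. This verifies Assumption 2.1(iii). □

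### D.3 Proof of Lemma 4.3

List the hidden vectors as $e_1,\dots,e_n$ in the order $u_{1,0},\dots,u_{1,m},u_{2,0},\dots,u_{N,m}$. For $e_k=u_{I,b}$, define the *$k$-th truncated instance* as follows.

- In each $\Psi_{b'}$, keep only the terms for which $u_{i,b'-1}$ precedes $e_k$.
- In $H$, delete the entries $h_i$ with $i>I$, and delete the $\psi$-term of $h_I$.

This instance depends only on $e_1,\dots,e_k$.

A query to one level evaluates $\Theta$ at no more than two points. Call the results its *test vectors*. They have norm at most 6 and are determined by the query alone.

Suppose that every test vector $v$ of a query satisfies $|\langle e_j,v\rangle|<\delta$ for all $j\ge k$. Then, near the query, the terms deleted from $\Psi_{b'}$ vanish. So do the $\psi$-terms of all $h_i$ with $i\ge I$. For $i>I$ we then have

$$h_I-h_i\ge\gamma-2w>w,$$

so $h_i$ can be deleted. The true level and the truncated level therefore agree in a neighborhood of the query.

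Fix the algorithm's random seed. Consider a simulated run in which round $k$ is answered by the $k$-th truncated instance. The queries of round $k$ then depend only on $e_1,\dots,e_{k-1}$. Given these vectors, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. The standard bound for spherical caps gives, for each test vector $v$,

$$\mathbb P\big(|\langle e_j,v\rangle|\ge\delta\big)\le2\exp\big(-(d-n)\delta^2/72\big)\le\frac1{30TQn^2}.$$

The same bound applies to $u_{N,0}$ and the output, since $u_{N,0}$ has index $(N-1)(m+1)+1$.

There are at most $2TQn^2+1\le3TQn^2$ such events. With probability at least $9/10$, none occurs. In that case, induction over the rounds shows that the simulated run coincides with the true run. □

### D.4 Proof of Theorem 4.1

Let $c_1>0$ be a small absolute constant, and put

$$n_*=c_1\min\{T/\epsilon^2,\sqrt{\kappa/\epsilon}\},\qquad N_0=\lfloor1/(36\epsilon^2)\rfloor.$$

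Since $\kappa\ge1$, we can choose $\epsilon_0$ so that $n_*\ge2$ and $N_0\ge2$. Set

$$N=\min\{N_0,\lfloor n_*\rfloor\},\qquad m+1=\lfloor n_*/N\rfloor,\qquad a=6\epsilon\sqrt N,\qquad B=\lceil C_1(m+1)N^{3/2}/L\rceil.$$

Then $a\le1$, and

$$a(m+1)^2N^{3/2}\le6\epsilon n_*^2\le6c_1^2\kappa.$$

So (4.2) holds when $c_1$ is small.

We next check that $mB\le T/2$. This is clear for $m=0$. If $m\ge1$, then $N=N_0\ge1/(72\epsilon^2)$, and hence $m+1\le72c_1\min\{T,\sqrt{\kappa\epsilon^3}\}$. Using $N^{3/2}\le\epsilon^{-3}$, we obtain

$$mB\le m+C_1(m+1)^2N^{3/2}/L\le\big(72c_1+C_1(72c_1)^2\big)T\le T/2$$

for small $c_1$. By Lemma 4.2, the instance satisfies Assumption 2.1. The dimension required by Lemma 4.3 is polynomial in $T$, $1/\epsilon$ and $\log Q$.

At the feasible point $x=-N^{-1/2}\sum_iu_{i,0}$, the smoothed maximum in (4.1) is at most $-1/\sqrt{2N}$. At any point with $|\langle u_{N,0},x\rangle|<\delta$, it is at least

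$$-\delta-N\gamma-w/2\ge-2N\gamma=-\frac1{5\sqrt N}.$$

By Lemma 4.3, any algorithm with at most $(N-1)(m+1)$ rounds therefore satisfies, with probability at least $9/10$,

$$F(\widehat x)-F^*\ge\frac a{2\sqrt2}\cdot\frac1{2\sqrt N}>\epsilon.$$

Finally, $(N-1)(m+1)\ge n_*/4$, so the theorem holds with $c=c_1/4$. □
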